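# A Tuned Preconditioner with Memory and the Asymptotic Cost of Inexact Inverse Iteration for the Smallest Eigenvalue of a Hermitian Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider inexact inverse iteration with a fixed shift for the smallest eigenvalue, assumed simple, of a Hermitian matrix. Freitag and Spence showed that a preconditioner tuned to the current iterate keeps the number of inner iterations bounded when the solve tolerance is $C_1$ times the eigenvalue residual. Their bound is $\sqrt\kappa$ times a logarithm that grows as $C_1\to0$, where $\kappa$ is a reduced condition number. We tune the preconditioner on four vectors and use conjugate gradients as the inner solver. Let $q$ be the convergence factor of exact inverse iteration. In exact arithmetic, and for a good enough starting vector, we prove that
$$\Big\lceil \sqrt\kappa\,\min\Big\{\tfrac12\log\tfrac8q,\ \tfrac{\pi}{q}\sqrt{1-q^2}\Big\}\Big\rceil$$
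inner iterations per outer step make the linear residuals decay geometrically with a factor smaller than $q$. After an initial phase this count therefore meets the tolerance for every $C_1$, unless the outer iteration itself converges with a factor smaller than $q$. The second term in the minimum needs a parameter chosen from the two smallest eigenvalues. For $\kappa\ge2$ and small $C_1$, the count is optimal in the worst case among preconditioned Krylov methods, up to rounding and an absolute factor. We also show that the original rank-one tuning cannot achieve it.

**Key words.** Inexact inverse iteration, tuned preconditioners, conjugate gradients, Hermitian matrices.

**AMS subject classifications.** Primary 65F15, Secondary 65F10.

## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ be a large sparse Hermitian matrix whose smallest eigenvalue $\lambda_1$ is simple. Inverse iteration with a fixed shift $\sigma$ computes the corresponding eigenvector by solving the systems
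$$(A-\sigma I)y^{(i)}=x^{(i)},\qquad i=0,1,2,\dots\tag{1}$$
When these are solved iteratively, linear convergence is retained under the rule
$$\|x^{(i)}-(A-\sigma I)y^{(i)}\|\le C_1\|r^{(i)}\|,\tag{2}$$
where $r^{(i)}$ is the eigenvalue residual and $C_1$ is small enough (see [1], [5]). Our subject is the number of inner iterations that (2) requires.

With a fixed preconditioner and a zero initial guess this number typically grows with $i$. Freitag and Spence [4] removed the growth by a rank-one change, called tuning, which makes the preconditioner agree with $A$ on $x^{(i)}$. Their main result [4, Theorem 3.1] concerns a simple extreme eigenvalue and small $\|r^{(i)}\|$. It states that $k$ steps of MINRES suffice if
$$k\ge 1+\frac{\sqrt\kappa}{2}\Big(\log\frac{2|\xi_1-\xi_n|}{|\xi_1|}+\log\frac{C_4}{C_1}\Big).\tag{3}$$
Here the $\xi_j$ are the eigenvalues of the tuned preconditioned matrix, $\xi_1$ is the one nearest zero, $\kappa$ is the condition number after removal of $\xi_1$, and $C_4$ is a perturbation constant.

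Tuning has since been extended to subspace iteration by Robbé, Sadkane and Spence [11]. Xue and Elman gave a positive definite rank-two version [14], and combined tuning with recycling and with starting vectors built from earlier solves [15]. Freitag, Kürschner and Pestana [3] obtained sharper bounds by weighting the eigenvalues with the right hand side. The bounds of this kind known to us all retain a term like $\log(1/C_1)$. Moreover, none of them becomes small when the convergence factor $q$ of exact inverse iteration is close to one, although consecutive systems (1) are then nearly identical.

We show that both features disappear if the preconditioner remembers two running sums. With conjugate gradients (CG) in place of MINRES, condition (3) may be replaced, after an initial phase, by
$$k\ge\sqrt\kappa\,\min\Big\{\frac12\log\frac8q,\ \frac{\pi\sqrt{1-q^2}}{q}\Big\}.\tag{4}$$
The only exception is a run which converges faster than exact inverse iteration generically does. The first term in (4) needs no parameter, while the second uses one which depends on $\lambda_1$ and the next eigenvalue $\lambda_2$. In particular, if $1-q\le1/(22\kappa)$, one inner iteration per outer step is enough. If $\sigma<\lambda_1$ the starting vector need only have Rayleigh quotient below $\lambda_2$. If $\sigma>\lambda_1$ the result is local.

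Several ingredients are borrowed. The form of the preconditioner is that of limited memory preconditioning [6], and the inner solver is then deflated CG [12]. Projection onto earlier solutions is the technique of Fischer [2]. Keeping a weighted sum of past residuals in a small search space is an idea of Nemirovski [10] from convex optimisation. Our use of Parseval's identity with geometric weights is in the spirit of the integral quadratic constraints of [9]. Square-root dependence of the total work on the gap is known for other eigensolvers, see for example [13], and we do not claim a faster eigensolver than these. What is new is that work of this order suffices to solve the systems (1) themselves to the tolerance (2).

Section 2 sets up the problem and recalls the theory of CG. Section 3 introduces the method and states the main theorems, which are proved in Section 4. Section 5 shows that the term $\log(1/C_1)$ in (3) is really present for rank-one tuning, and that the order of (4) is optimal. Section 6 summarises the paper.

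We write $\|\cdot\|$ for the 2-norm and $\|z\|_M^2=z^*Mz$. Arithmetic is exact throughout.

## 2 Inexact inverse iteration with a fixed shift

Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $A$, with spectral projectors $Q_1,Q_2,\dots$. Only $\lambda_1$ is assumed simple, and $x_1$ is its unit eigenvector. We assume $\sigma\ne\lambda_1$ and $\sigma<(\lambda_1+\lambda_2)/2$, and put
$$B=A-\sigma I,\qquad T=(\lambda_1-\sigma)B^{-1},\qquad t_j=\frac{\lambda_1-\sigma}{\lambda_j-\sigma},\qquad q=|t_2|<1.\tag{5}$$
Thus $t_1=1$, and $0<t_j/t_2\le1$ for $j\ge2$. If there are only two distinct eigenvalues we set $t_3=0$.

**Algorithm 2.1** (Inexact inverse iteration). *Given $\sigma$, $C_1$ and a unit vector $x^{(0)}$. For $i=0,1,2,\dots$*

1. *Set $\lambda^{(i)}=x^{(i)*}Ax^{(i)}$ and $r^{(i)}=(A-\lambda^{(i)}I)x^{(i)}$.*
2. *Find $y^{(i)}$ satisfying (2).*
3. *Set $x^{(i+1)}=y^{(i)}/\|y^{(i)}\|$.*

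We denote the acute angle between $x^{(i)}$ and $x_1$ by $\theta^{(i)}$.

### 2.1 The reduced condition number

Put $\langle u,v\rangle=u^*Bv$, $z_\perp=(I-Q_1)z$ and $|B|=(B^2)^{1/2}$, and let
$$\mathcal W_0=\{z:\langle x^{(0)},z\rangle=0\}.$$
We consider two situations:
$$\begin{aligned}&\text{(I)}&&\sigma<\lambda_1\ \text{ and }\ \lambda^{(0)}\le\bar\lambda\ \text{ for some }\bar\lambda<\lambda_2;\\ &\text{(II)}&&\sigma>\lambda_1\ \text{ and }\ \lambda^{(0)}-\lambda_1\le\eta^2(\sigma-\lambda_1)\ \text{ for some }0<\eta\le 1/\sqrt2 .\end{aligned}\tag{6}$$

In case (I) the form $\langle\cdot,\cdot\rangle$ is positive definite. In case (II) we have
$$\|Q_1x^{(0)}\|_{|B|}^2-\|x^{(0)}_\perp\|_{|B|}^2=\sigma-\lambda^{(0)}\ge(1-\eta^2)(\sigma-\lambda_1).$$
This gives $\cos^2\theta^{(0)}\ge1-\eta^2$ and $\|x_\perp^{(0)}\|_{|B|}\le\eta\|Q_1x^{(0)}\|_{|B|}$. For $z\in\mathcal W_0$ we have $|\langle Q_1x^{(0)},Q_1z\rangle|=|\langle x^{(0)}_\perp,z_\perp\rangle|$. Since $Q_1$ has rank one, it follows that
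$$\|Q_1z\|_{|B|}\le\eta\|z_\perp\|_{|B|},\qquad \langle z,z\rangle\ge(1-\eta^2)\|z_\perp\|^2_{|B|}.\tag{7}$$
So in both cases $\|\cdot\|_B$ is a norm on $\mathcal W_0$, and
$$\|z\|_{|B|}\le\sqrt3\,\|z\|_B\qquad(z\in\mathcal W_0).\tag{8}$$

Let $P=LL^*$ be any Hermitian positive definite preconditioner. Since $d\perp x^{(0)}$ means $B^{-1}d\in\mathcal W_0$, there are $0<\alpha\le\beta$ with
$$\alpha\,d^*B^{-1}d\le d^*P^{-1}d\le\beta\,d^*B^{-1}d\qquad\text{for all }d\perp x^{(0)}.\tag{9}$$
From now on $\kappa=\beta/\alpha$.

If $x^{(0)}=x_1$ and $Px_1=Ax_1$, the best constants in (9) are the extreme eigenvalues of $L^{-1}BL^{-*}$ after the one belonging to $x_1$ is removed. Thus, if $P$ is itself a tuned preconditioner from [4], our $\kappa$ agrees with the one in (3) in the limit $x^{(0)}\to x_1$.

### 2.2 Convergence theory of CG with tuning on a subspace

Let $\mathcal V$ be a subspace containing $x^{(0)}$, with basis matrix $V$, and put $\mathcal W=\{z:V^*Bz=0\}\subset\mathcal W_0$. The matrix $V^*BV$ is nonsingular, because $\langle x^{(0)},x^{(0)}\rangle\neq0$ and the form is definite on $\mathcal W_0$. Define
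$$\mathbb P^{-1}=V(V^*BV)^{-1}V^*+(I-\Pi)P^{-1}(I-\Pi)^*,\qquad \Pi=V(V^*BV)^{-1}V^*B.\tag{10}$$
Then $\mathbb Pv=Bv$ for all $v\in\mathcal V$, so $\mathbb P$ is tuned to the shifted matrix on $\mathcal V$.

We apply CG with preconditioner $\mathbb P$ to $By=x$, starting from $y_0=V(V^*BV)^{-1}V^*x$. For its iterates $y_j$ write
$$d_j=x-By_j,\qquad f_j=B^{-1}d_j,\qquad p_j=y_{j+1}-y_j.$$
We have $d_0\in\mathcal V^\perp=B\mathcal W$. On $\mathcal V^\perp$ the matrix $\mathbb P^{-1}$ acts as $(I-\Pi)P^{-1}$, takes values in $\mathcal W$, and has the same quadratic form as $P^{-1}$. The process is therefore ordinary preconditioned CG for a positive definite problem on $\mathcal W$, with spectrum in $[\alpha,\beta]$. This holds in case (II) as well.

We use the following standard facts (see [7], [12]). The $d_j$ lie in $\mathcal V^\perp$ and are mutually $P^{-1}$-orthogonal. The $p_j$ lie in $\mathcal W$ and are mutually $B$-orthogonal, and $d_j\perp p_l$ for $l<j$. Finally,
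$$\|f_0\|_B^2=\sum_{l<j}\|p_l\|_B^2+\|f_j\|_B^2,\qquad \|f_j\|_B\le2e^{-2j/\sqrt\kappa}\|f_0\|_B.\tag{11}$$
If CG terminates, all later residuals and steps are taken to be zero.

## 3 The tuned preconditioner with memory

Fix an integer $k\ge1$. From the first $k$ residuals of an inner solve we form the average
$$s=\sum_{j=0}^{k-1}(c_j-c_{j+1})\,d_j,\qquad c_j=\cos\frac{j\pi}{2k}.\tag{12}$$
The method keeps one running sum of the outer iterates and one of these averages.

**Algorithm 3.1** (Inverse iteration with tuning and memory). *Given $\sigma$, $k$, a real parameter $\nu$ and a unit vector $x^{(0)}$. Set $g^{(0)}=h^{(0)}=0$. For $i=0,1,2,\dots$*

1. *Tune $P$ by (10) on $\mathcal V^{(i)}=\operatorname{span}\{x^{(0)},x^{(i)},g^{(i)},h^{(i)}\}$.*
2. *Apply $k^{(i)}\ge k$ steps of CG to $By=x^{(i)}$ as in Section 2.2. Call the last iterate $y^{(i)}$, and form $s^{(i)}$ by (12).*
3. *Set*
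$$x^{(i+1)}=\frac{y^{(i)}}{\|y^{(i)}\|},\qquad g^{(i+1)}=\frac{\nu g^{(i)}+x^{(i)}}{\|y^{(i)}\|},\qquad h^{(i+1)}=\frac{\nu h^{(i)}+P^{-1}s^{(i)}}{\|y^{(i)}\|}.$$

Every inner residual is orthogonal to $x^{(i)}$, so $x^{(i)*}By^{(i)}=1$ and step 3 is well defined.

We put
$$\mu=\nu(\lambda_1-\sigma),\qquad\rho=\mu/q,\qquad\text{and assume}\quad 0\le\rho\le q.\tag{13}$$
The two conditions on $k$ that we consider are
$$k\ge\frac{\sqrt\kappa}{2}\log\frac8q\tag{14}$$
and
$$\rho>0\quad\text{and}\quad k\ge\pi\sqrt\kappa\,\frac{\sqrt{1-\rho^2}}{\rho}.\tag{15}$$
For $\nu=(\lambda_1-\sigma)/(\lambda_2-\sigma)^2$ we have $\rho=q$, and (4) says exactly that one of them holds. When $\rho>0$ we write $\chi=4(1-\rho^2)/\rho^2$.

The next lemma describes what a single inner solve achieves. Its second part is informative even when $k$ is far below $\sqrt\kappa$.

**Lemma 3.1.** *In the setting of Section 2.2, let $e=f_m$ for some $m\ge k$, and let $v\in\mathcal V$ be arbitrary.*

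*(a) If (14) holds, then $u=(q^2/16)f_0$ lies in $\mathcal W$ and*
$$\|e\|_B^2+\frac{16}{q^2}\|u\|_B^2\le2\operatorname{Re}\langle u,B^{-1}x-v\rangle.\tag{16}$$

*(b) If (15) holds, then $u=B^{-1}s$ lies in $\mathcal W$ and*
$$\|e\|_B^2+\|u\|_B^2+\frac\chi\alpha\|s\|_{P^{-1}}^2\le2\operatorname{Re}\langle u,B^{-1}x-v\rangle.\tag{17}$$

*Proof.* In both cases $u$ is a combination of the $f_j$, so $u\in\mathcal W$. Since $B^{-1}x-v-f_0\in\mathcal V$, the right hand sides equal $2\operatorname{Re}\langle u,f_0\rangle$.

Under (14), the bound (11) gives $\|e\|_B\le(q/4)\|f_0\|_B$, and (16) follows.

For (b), summation by parts with $c_0=1$ and $c_k=0$ gives $f_0-u=\sum_{j<k}c_{j+1}p_j$. Hence
$$\|f_0-u\|_B^2=\sum_{j<k}c_{j+1}^2\|p_j\|_B^2 .$$
Orthogonality of the residuals and (9) give
$$\|d_j\|^2_{P^{-1}}\le\|d_j-d_{j+1}\|^2_{P^{-1}}=\|Bp_j\|_{P^{-1}}^2\le\beta\|p_j\|_B^2 .$$
The mean value theorem gives $(c_j-c_{j+1})^2\le(\pi/2k)^2(1-c_{j+1}^2)$. Condition (15) says that $\chi/\alpha\le4k^2/(\pi^2\beta)$, and so
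$$\frac\chi\alpha\|s\|_{P^{-1}}^2\le\sum_{j<k}(1-c_{j+1}^2)\|p_j\|_B^2 .$$
Adding the first and last displays and using (11), we obtain
$$\|f_0-u\|_B^2+\frac\chi\alpha\|s\|^2_{P^{-1}}\le\|f_0\|_B^2-\|e\|_B^2 .$$
Expanding the first term gives (17). ∎

We can now state the main results. Let $d_j^{(i)}$ denote the inner residuals at outer step $i$.

**Theorem 3.1** (Decay of the linear residuals). *Assume (13), and let $k$ satisfy (14) or (15). Assume either case (I) of (6), or case (II) with $\eta$ small enough, where the threshold for $\eta$ depends only on $\lambda_1,\lambda_2,\lambda_3,\sigma,\nu$. Then there are constants $\gamma\in(|t_3|,q)$ and $C$ such that Algorithm 3.1, with any choice of $k^{(i)}\ge k$, satisfies*
$$\sin\theta^{(i)}\le Cq^i,\qquad \|d_j^{(i)}\|\le C\|B\|^{1/2}\gamma^i\qquad(i\ge0,\ 0\le j\le k^{(i)}).\tag{18}$$
*The constants depend only on $\lambda_1,\lambda_2,\lambda_3,\sigma,\nu$ and, in case (I), on $\bar\lambda$. In particular they do not depend on $n$ or $P$.*

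One may take $k^{(i)}=k$ from the first step. If instead (2) is enforced at every step, Algorithm 3.1 is an instance of Algorithm 2.1, and we obtain the following replacement for (3).

**Theorem 3.2** (Number of inner iterations). *Under the assumptions of Theorem 3.1, let $C_1>0$, and let $k^{(i)}$ be the least $j\ge k$ with $\|d_j^{(i)}\|\le C_1\|r^{(i)}\|$.*

*(a) At every outer step,*
$$k^{(i)}\le\max\Big\{k,\ \Big\lceil\frac{\sqrt\kappa}2\log\frac{6\|B\|^{1/2}}{C_1|\lambda_1-\sigma|^{3/2}}\Big\rceil\Big\}.$$

*(b) Either $k^{(i)}=k$ for all large $i$, or $\sin\theta^{(i)}=O(\gamma^i)$.*

*(c) If $Q_2x^{(0)}\ne0$ and $C_1\le(q-\gamma)\|Q_2x^{(0)}\|/(8\|B\|)$, then $k^{(i)}=k$ for all $i\ge i_0$. Here $i_0$ depends only on $C_1$, $\|B\|$, $\|Q_2x^{(0)}\|$ and the quantities on which $C$ depends.*

Thus a bound of the type (3) holds throughout. Apart from the exceptional case in (b), the tolerance affects only the initial phase.

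### 3.1 Implementation of the tuned preconditioner

Each inner iteration costs one product with $A$, one solve with $P$, and $O(n)$ further operations. The vectors $P^{-1}d_j$ are computed by CG, so $P^{-1}s^{(i)}$ needs no additional solve. Forming $BV$ costs at most three further products with $A$ per outer step.

The choice $\nu=0$ is always allowed in (13). Then $g^{(i)}$ is a multiple of $x^{(i-1)}$, and the theorems hold under (14). The proof under (14) does not use $h^{(i)}$, which may then be dropped. Condition (15) shows the cost of choosing $|\nu|$ smaller than its best value.

**Remark 3.1.** The proofs use only that $\mathcal V^{(i)}$ contains the four vectors listed. If $x^{(0)}$ and all earlier search directions are retained, this is true for every $\nu$ at once. Full recycling therefore satisfies both theorems under (4), with no parameter $\nu$ to choose.

## 4 Spectral analysis for the tuned iteration

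We predict the solution of (1) by a fixed combination of $x^{(i)}$ and $g^{(i)}$. On an eigenvector of $T$ with eigenvalue $t$, the errors of past solves will be mapped to the prediction error by the rational function
$$\Gamma(w,t)=1-\frac{(1-w)(1-t_2w)}{(1-\mu w)(1-tw)}.\tag{19}$$
For $t=1$ and $t=t_2$ the common factor is cancelled. We also need the Poisson kernel
$$K(w)=1+2\operatorname{Re}\frac{\mu w}{1-\mu w}=\frac{1-\mu^2|w|^2}{|1-\mu w|^2}.$$
It has mean one on every circle about the origin on which $\mu|w|<1$.

### 4.1 A scalar estimate

**Lemma 4.1.** *Assume (13) and let $|w|=1/q$. Let $t=bt_2$ with $0\le b\le1$; if $\sigma<\lambda_1$, allow also $t=1$. Then*
$$|\Gamma(w,t)|\le2+2/q<4/q.\tag{20}$$
*If $\rho>0$, there are real $m_0,m_1$, depending only on $t_2$ and $\rho$, such that*
$$\max\{|\Gamma(w,t)|^2-1,\,0\}\le m_0+m_1K(w),\qquad m_0+m_1<\chi.\tag{21}$$

*Proof.* Put $\omega=qw$ and $z=t_2w=\pm\omega$, both of modulus one. Put also
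$$a=\frac1q-\rho,\qquad D=|1-\rho\omega|^2,\qquad\text{so that}\quad K(w)=\frac{1-\rho^2}{D}.$$
If $\sigma<\lambda_1$ and $t=1$, then $|\Gamma|=(1-\rho)/\sqrt D\le1$. This value of $t$ is therefore covered by any nonnegative majorant in (21).

For $t=bt_2$ write
$$\Gamma=1-(1-R)H,\qquad R=\frac{a\omega}{1-\rho\omega},\qquad H=\frac{1-z}{1-bz}.$$
By continuity we may assume $z\ne1$. We have $|1-H|=(1-b)/|1-bz|\le1$ and $|R|\le a/(1-\rho)\le1+1/q$. The modulus of $1-R=(1-\omega/q)/(1-\rho\omega)$ is largest at one of $\omega=\pm1$, and so is at most $1+1/q$. Since $\Gamma=R+(1-R)(1-H)$, this proves (20).

Now let $\rho>0$, so that $1-\rho\le a\le(1-\rho^2)/\rho$. From $1/\overline H=1-(1-b)/(1-z)$ and $2\operatorname{Re}\frac1{1-z}=1$ we get
$$|\Gamma|^2-1=|H|^2\Big(\frac{a^2}{D}-b-2(1-b)\operatorname{Re}\frac{R}{1-z}\Big).\tag{22}$$
Partial fractions give
$$2\operatorname{Re}\frac R{1-\omega}=-\frac{a(1+\rho)}D,\qquad 2\operatorname{Re}\frac R{1+\omega}=\frac{a(1-\rho)}D.$$

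*Situation for $\sigma<\lambda_1$.* Here $z=\omega$. Put $Y=|1-\omega|^2$ and $c=a(a+1+\rho)$. Then $D=(1-\rho)^2+\rho Y\ge\rho Y$, and (22) gives
$$D\,(|\Gamma|^2-1)\le\frac{Y\,\big(ba^2+(1-b)c-b\rho Y\big)}{(1-b)^2+bY}.$$
We claim that the right hand side is at most $a^2+cY$. After clearing the denominator, the claim reads
$$a^2(1-b)^2-bc(1-b)Y+b(c+\rho)Y^2\ge0 .$$
This quadratic form in $(1-b,Y)$ is nonnegative if $c^2\le4a^2(c+\rho)$. That inequality holds because $c+\rho=(a+1)(a+\rho)$, while $a+1+\rho$ is at most both $2(a+1)$ and $2(a+\rho)$.

So $(a^2+cY)/D$ is a nonnegative majorant. It has the form $m_0+m_1K$, since $Y$ is an affine function of $D$. Its mean over the circle is
$$m_0+m_1=\frac{a^2}{1-\rho^2}+\frac{2c}{1+\rho}\le\frac{3(1-\rho^2)}{\rho^2}<\chi,$$
where we used $c=a(1+1/q)\le a(1+\rho)/\rho$.

*Situation for $\sigma>\lambda_1$.* Here $z=-\omega$. Using $|H|\le2/(1+b)$ and the bounds on $a$ in (22), we find
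$$|\Gamma|^2-1\le\frac{4a\,\big(a-(1-b)(1-\rho)\big)}{(1+b)^2D}\le\frac{4(1-\rho)(1+b\rho)}{\rho^2(1+b)^2}K\le\frac{4(1-\rho)}{\rho^2}K.$$
We take $m_0=0$ and $m_1=4(1-\rho)/\rho^2<\chi$. ∎

### 4.2 Proof of Theorem 3.1

Throughout, $C$ denotes constants with the dependence stated in the theorem.

*Step 1: removing the normalisation.* Let $\zeta_0=1$ and $\zeta_{i+1}=(\lambda_1-\sigma)\|y^{(i)}\|\zeta_i$, and put
$$\hat x_i=\zeta_ix^{(i)},\qquad\hat g_i=\frac{\zeta_ig^{(i)}}{\lambda_1-\sigma},\qquad\hat h_i=\zeta_ih^{(i)}.$$
Fix one of (14), (15) that holds. Let $\hat e_i,\hat u_i,\hat s_i$ be the vectors $e=B^{-1}x^{(i)}-y^{(i)}$, $u$, $s$ of Lemma 3.1 at step $i$, each multiplied by $(\lambda_1-\sigma)\zeta_i$. Algorithm 3.1 becomes
$$\hat x_{i+1}=T\hat x_i-\hat e_i,\qquad\hat g_{i+1}=\mu\hat g_i+\hat x_i,\qquad\hat h_{i+1}=\mu\hat h_i+P^{-1}\hat s_i.\tag{23}$$
Inequality (16) or (17) holds for the scaled vectors, with $T\hat x_i$ in place of $B^{-1}x$.

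*Step 2: the prediction error.* Define
$$v_i=a_1\hat x_i+a_2\hat g_i\in\mathcal V^{(i)},\qquad a_1=1+t_2-\mu,\quad a_2=\mu a_1-t_2.$$
As formal power series, (23) gives
$$\sum\hat x_iw^i=(I-wT)^{-1}\Big(x^{(0)}-w\sum\hat e_iw^i\Big),\qquad\sum v_iw^i=\psi(w)\sum\hat x_iw^i,$$
where $\psi(w)=a_1+a_2w/(1-\mu w)$. Our choice of $a_1,a_2$ makes
$$1-w\psi(w)=\frac{(1-w)(1-t_2w)}{1-\mu w}.$$
Therefore
$$\sum(T\hat x_i-v_i)w^i=\Gamma(w,T)\Big(\sum\hat e_iw^i-w^{-1}x^{(0)}\Big).\tag{24}$$
Note that $\Gamma(0,t)=0$.

Fix $N$, and let $E(w),U(w),S(w)$ be the sums over $0\le i<N$ of $\hat e_iw^i$, $\hat u_iw^i$, $\hat s_iw^i$. Replacing $\sum\hat e_iw^i$ by $E(w)$ in (24) does not change the coefficients with $i<N$. Both $E(w)$ and $U(w)$ lie in $\mathcal W_0$ for every $w$.

*Step 3: choice of $\gamma$.* Let $\mathcal T$ consist of $t_2$ and the closed interval with endpoints $0$ and $t_3$. If $\gamma>\max\{q^2,|t_3|\}$, then $\Gamma$ is continuous on $\{|w|\le1/\gamma\}\times(\mathcal T\cup\{1\})$ and analytic in $w$. Define
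$$G(w)=\max_{t\in\mathcal T\cup\{1\}}|\Gamma(w,t)|\quad\text{in case (I)},$$
$$G(w)=\frac{\max_{t\in\mathcal T}|\Gamma(w,t)|+\eta^2|\Gamma(w,1)|}{1-\eta^2}\quad\text{in case (II)}.$$
Expansion in eigenvectors, together with (7) in case (II), gives
$$|\langle z,\Gamma(w,T)z'\rangle|\le G(w)\|z\|_B\|z'\|_B\qquad(z,z'\in\mathcal W_0).\tag{25}$$

For $0\le\varepsilon<1$ put $\Phi=G^2/(1-\varepsilon)+\varepsilon$. Consider, on the circle $|w|=1/\gamma$, the inequalities
$$\Phi(w)\le16/q^2,\qquad\max\{\Phi(w)-1,\,0\}\le\chi+m_1(K(w)-1),\tag{26}$$
the second being required only if $\rho>0$. By Lemma 4.1 both are strict when $\gamma=q$ and $\varepsilon=\eta=0$. By compactness we can therefore fix $\varepsilon>0$ and $\gamma\in(\max\{q^2,|t_3|\},q)$ so that (26) holds for all small enough $\eta$. These choices depend only on $t_2,t_3,\mu$.

*Step 4: the energy estimate.* Let $\mathcal M$ denote the mean over $|w|=1/\gamma$. Parseval's identity and (24) give
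$$J:=2\operatorname{Re}\sum_{i<N}\gamma^{-2i}\langle\hat u_i,T\hat x_i-v_i\rangle=2\operatorname{Re}\mathcal M\big\langle U,\ \Gamma(w,T)(E-w^{-1}x^{(0)})\big\rangle.$$
Since $\langle U,x^{(0)}\rangle=0$, we have by (8)
$$|\langle U,\Gamma(w,T)x^{(0)}\rangle|=\big|\big\langle U,(\Gamma(w,T)-\Gamma(w,1)I)x_\perp^{(0)}\big\rangle\big|\le C\|U\|_B\|x^{(0)}_\perp\|_{|B|}.$$
With (25) and Young's inequality this yields
$$J\le\mathcal M\big[(1-\varepsilon)\|E\|_B^2+\Phi\|U\|_B^2\big]+C\|x_\perp^{(0)}\|_{|B|}^2.\tag{27}$$

We claim that, on the other hand,
$$J\ge\mathcal M\big[\|E\|_B^2+\Phi\|U\|_B^2\big].\tag{28}$$
Under (14) this follows at once from (16) and the first inequality in (26).

Under (15) we use the vector $h^{(i)}$. It lies in $\mathcal V^{(i)}$, so $\hat s_i^*\hat h_i=0$ for every $i$. By (23) and Parseval's identity,
$$0=\sum_{i<N}\gamma^{-2i}\hat s_i^*\hat h_i=\mathcal M\Big[\frac{w}{1-\mu w}\|S\|^2_{P^{-1}}\Big].$$
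Hence $\mathcal M[(K-1)\|S\|_{P^{-1}}^2]=0$. Also $S=BU$, so (9) gives $\|U\|_B^2\le\|S\|^2_{P^{-1}}/\alpha$. The second inequality in (26) now implies
$$\mathcal M\big[(\Phi-1)\|U\|_B^2\big]\le\frac1\alpha\mathcal M\big[(\chi+m_1(K-1))\|S\|^2_{P^{-1}}\big]=\frac\chi\alpha\mathcal M\|S\|^2_{P^{-1}}.$$
Together with (17), this proves (28).

Comparing (27) with (28) and letting $N\to\infty$, we obtain
$$\sum_{i\ge0}\gamma^{-2i}\|\hat e_i\|_B^2\le C\|x_\perp^{(0)}\|^2_{|B|}.\tag{29}$$

*Step 5: the outer iterates.* By (6), $\|x^{(0)}\|_{|B|}\le C$. By (8) and (29), the vectors
$$z_1=Q_1\Big(x^{(0)}-\sum_{l\ge0}\hat e_l\Big),\qquad z_2=Q_2\Big(x^{(0)}-\sum_{l\ge0}t_2^{-l-1}\hat e_l\Big)$$
are well defined and have norm at most $C$. Since $\hat x_i=T^ix^{(0)}-\sum_{l<i}T^{i-1-l}\hat e_l$ and $|t_3|<\gamma<q$, summing geometric series gives
$$\|\hat x_i-z_1-t_2^{\,i}z_2\|\le C\gamma^i.\tag{30}$$

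We next show that $|\zeta_i|=\|\hat x_i\|\ge1/C$. In case (II), (29) gives $\|Q_1\hat x_i\|\ge\sqrt{1-\eta^2}-C\eta$, with $C$ independent of $\eta$. This is at least $1/2$ for small $\eta$.

In case (I), write $x=x^{(i)}$ and $y=y^{(i)}$. The final inner residual is orthogonal to both, so $x^*By=1$ and $y^*By=y^*x\le\|y\|$. The Cauchy–Schwarz inequality gives $1\le(\lambda^{(i)}-\sigma)\,y^*By$. Hence
$$\lambda_1-\sigma\le\lambda^{(i+1)}-\sigma\le\frac1{\|y\|}\le\lambda^{(i)}-\sigma.$$
So $\zeta_i$ is nonincreasing and $\zeta_i\ge\bar q^{\,i}$, where $\bar q=(\lambda_1-\sigma)/(\bar\lambda-\sigma)>q$. By (30),
$$\zeta_i\ge\|z_1\|\ge\sup_l\,(\bar q^{\,l}-Cq^l)>0 .$$

In both cases the first bound in (18) now follows from (30).

*Step 6: the inner residuals.* By (24), (29) and Parseval's identity, $\|T\hat x_i-v_i\|_{|B|}\le C\gamma^i$. The scaled initial error $\hat f=(\lambda_1-\sigma)\zeta_if_0$ at step $i$ satisfies $\|\hat f\|_B^2=\langle\hat f,T\hat x_i-v_i\rangle$. By (8) and Step 5 this gives $\|f_0\|_B\le C\gamma^i$. Finally, (8) and (11) give
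$$\|d_j\|\le\sqrt{3\|B\|}\,\|f_j\|_B\le\sqrt{3\|B\|}\,\|f_0\|_B,\tag{31}$$
which proves the second bound in (18). ∎

### 4.3 Consequences for the inner iteration count

*Proof of Theorem 3.2.* (a) Write $x=x^{(i)}$. For every scalar $c$ we have $\|f_0\|_B^2=f_0^*(x-cBx)$. Moreover
$$\min_c\|x-cBx\|=\frac{\|r^{(i)}\|}{\|Bx\|}\le\frac{\|r^{(i)}\|}{|\lambda_1-\sigma|}.$$
By (8), $\|f_0\|\le\sqrt3\,|\lambda_1-\sigma|^{-1/2}\|f_0\|_B$, and so $\|f_0\|_B\le\sqrt3\,|\lambda_1-\sigma|^{-3/2}\|r^{(i)}\|$. The first inequality in (31) and (11) now give
$$\|d_j\|\le6\|B\|^{1/2}|\lambda_1-\sigma|^{-3/2}e^{-2j/\sqrt\kappa}\|r^{(i)}\|,$$
which proves (a).

(b) By (18), $\lambda^{(i)}-\lambda_1\le2\|B\|C^2q^{2i}$, and by (30), $|\zeta_i|\le C$. Hence, from an index depending only on $\|B\|$ and the constants,
$$\|r^{(i)}\|\ge|\lambda_2-\lambda^{(i)}|\,\|Q_2x^{(i)}\|\ge\|Q_2\hat x_i\|/C.\tag{32}$$
If $z_2\ne0$, then (30) gives $\|Q_2\hat x_i\|\ge q^i\|z_2\|/2$ for large $i$. By (18) the ratio $\|d_k^{(i)}\|/\|r^{(i)}\|$ then tends to zero, so $k^{(i)}=k$ eventually. If $z_2=0$, then (30) gives $\sin\theta^{(i)}=O(\gamma^i)$.

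(c) Put $\ell=1/\|Q_2x^{(0)}\|\ge1$, $\delta=(q-\gamma)/2$ and $Q=I-Q_1-Q_2$. We show by induction that $\|Q\hat x_i\|\le\ell\|Q_2\hat x_i\|$. This is clear for $i=0$. If it holds at step $i$, then (2) and $\|r^{(i)}\|\le\|(A-\lambda_1I)x^{(i)}\|$ give
$$\|\hat e_i\|\le2C_1\|B\|(1+\ell)\|Q_2\hat x_i\|\le\delta\|Q_2\hat x_i\|.$$
By (23) it follows that
$$\|Q_2\hat x_{i+1}\|\ge(q-\delta)\|Q_2\hat x_i\|,\qquad\|Q\hat x_{i+1}\|\le(\gamma\ell+\delta)\|Q_2\hat x_i\|.$$
Since $\gamma\ell+\delta\le\ell(q-\delta)$, the induction is complete. Thus $\|Q_2\hat x_i\|\ge(q-\delta)^i/\ell$ with $q-\delta>\gamma$. Comparing (32) with (18) proves (c). ∎

## 5 Lower bounds

Both lower bounds use a classical property of the Chebyshev polynomial $\mathsf T_m$, $m\ge1$. Let $\tau_0,\dots,\tau_m$ be its extreme points, transplanted to a real interval. Let $\tau$ be a real point outside the interval, and let $\Theta$ be the modulus of the transplanted polynomial at $\tau$. The Lagrange polynomials satisfy $\sum_j|l_j(\tau)|=\Theta$, so the weights $w_j=|l_j(\tau)|/\Theta$ are positive and sum to one. Interpolation and the Cauchy–Schwarz inequality give
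$$\sum_{j=0}^mw_j|\varphi(\tau_j)|^2\ge|\varphi(\tau)|^2/\Theta^2\qquad\text{whenever }\deg\varphi\le m.\tag{33}$$

### 5.1 Rank-one tuning

At the current iterate $x$, the method of [4] forms
$$\mathbb L\mathbb L^*=P+\frac{(A-P)xx^*(A-P)}{x^*(A-P)x}.$$
It applies MINRES, from zero, to the system with matrix $\mathbb L^{-1}B\mathbb L^{-*}$ and right hand side $\mathbb L^{-1}x$. It stops when the residual is at most $C_1\|r\|/\|\mathbb L\|$.

**Theorem 5.1.** *Let $0<q<1$, $\kappa>1$, $m\ge1$ and $0<C_1<1/\mathsf T_m\big(\frac{\kappa+1}{\kappa-1}\big)$. There are positive definite $A$ and $P$, with $\sigma=0$, convergence factor $q$ and limiting reduced condition number $\kappa$, and starting vectors arbitrarily close to $x_1$, for which this method takes $m+2$ inner iterations at every outer step.*

*Proof.* Take the points and weights of (33) for the interval $[2,2\kappa]$ and $\tau=0$. Let
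$$A=\operatorname{diag}(q,1,\dots,1),\qquad P=\operatorname{diag}(q/2,1/\tau_0,\dots,1/\tau_m).$$
Consider $x=\cos\theta\,x_1+\sin\theta\,z$, where $z\perp x_1$ is the unit vector whose remaining entries are proportional to $\sqrt{w_j/\tau_j}$.

Since $A-P$ is positive definite, so is the tuned matrix. The method does not depend on the choice of the factor $\mathbb L$, and we take the positive square root. Put $Z=\mathbb L^{-1}A\mathbb L^{-1}$, $u=\mathbb Lx$ and $v=\mathbb L^{-1}r$. Then
$$Zu=u,\qquad u^*v=0,\qquad\mathbb L^{-1}x=\frac{u-v}{x^*Ax}.$$
As $\theta\to0$ we have $Z\to\operatorname{diag}(1,\tau_0,\dots,\tau_m)$, $v\to0$ and $v/\|v\|\to(0,\sqrt{w_0},\dots,\sqrt{w_m})^T$.

Suppose that along a sequence $\theta\to0$ the stopping test is met by residual polynomials $\varphi$ of degree at most $m+1$. Since $x^*Ax\le1$ and $\|r\|\le\|\mathbb L\|\|v\|$, we then have
$$|\varphi(1)|^2\|u\|^2+\|\varphi(Z)v\|^2\le C_1^2\|v\|^2 .$$
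Thus $\varphi(1)\to0$, and the polynomials are bounded at the $m+2$ eigenvalues of $Z$, whose limits are distinct. A subsequence therefore converges to $(1-t)\psi(t)$ with $\psi(0)=1$ and $\deg\psi\le m$. As $|1-\tau_j|\ge1$, we get $\sum w_j|\psi(\tau_j)|^2\le C_1^2$, contrary to (33).

Hence for all small $\theta>0$ MINRES takes $n=m+2$ steps, and so solves the system exactly. The next iterate has the same form, with the same $z$ and a smaller $\theta>0$. The result follows by induction. ∎

For small $C_1$, the largest admissible $m$ gives a count of at least $\frac12\sqrt{\kappa-1}\,\log(1/C_1)$ at every step, whatever the value of $q$.

### 5.2 General preconditioned Krylov methods

Following Knyazev [8], define the generalised Krylov spaces
$$\mathcal K_0=\operatorname{span}\{x^{(0)}\},\qquad\mathcal K_{m+1}=\mathcal K_m+P^{-1}\mathcal K_m+P^{-1}A\,\mathcal K_m .$$
By a preconditioned Krylov method we mean one whose iterates lie in $\mathcal K_m$ after $m$ solves with $P$. Its memory is not restricted. Algorithm 3.1 is such a method. So is the method of [4], because the inverse of its preconditioner differs from $P^{-1}$ by a matrix with range spanned by $P^{-1}Ax-x$.

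**Theorem 5.2.** *Let $0<q<1$, $\kappa>1$ and*
$$0<\bar k<k_*:=\frac{\log(1/q)}{2\operatorname{arsinh}\sqrt{(1-q)/(\kappa-1+q)}}.$$
*There is $C_*>0$ such that, for every large $N$, some problem with convergence factor $q$ and reduced condition number at most $\kappa$ has the following property. Any preconditioned Krylov method that performs $N$ steps of Algorithm 2.1 with $C_1\le C_*$ uses more than $\bar kN$ solves with $P$.*

*These problems fall under case (I), and $\lambda_1,\lambda_2,\lambda_3,\sigma,\bar\lambda,\|B\|$ and $\|Q_2x^{(0)}\|>0$ do not depend on $N$.*

*Proof.* Take $\sigma=0$, $\lambda_1=q$, $\lambda_2=1$, numbers $1<\lambda_3<\Lambda$, and $P=A+bI$ with $0<b<\kappa-1$. The increasing affine map of the interval
$$\big[1/(\Lambda+b),\ 1/(\lambda_3+b)\big]$$
onto $[-1,1]$ sends $\tau=1/(q+b)$ to a point $\cosh\omega$ with $\omega>0$. As $b\to\kappa-1$, $\lambda_3\to1$ and $\Lambda\to\infty$, we have
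$$\sinh^2(\omega/2)\to\frac{1-q}{\kappa-1+q}.$$
We may therefore fix $b,\lambda_3,\Lambda$ so that $q<e^{-\bar k\omega}$.

Let $m=\lceil\bar kN\rceil$, and take the points and weights of (33) for this interval and this $\tau$. Set
$$A=\operatorname{diag}(q,\,1,\,1/\tau_0-b,\dots,1/\tau_m-b),\qquad x^{(0)}\propto(1,\ \epsilon,\ \epsilon\sqrt{w_0},\dots,\epsilon\sqrt{w_m})^T.$$
If $d\perp x^{(0)}$, then $\|Q_1d\|\le\sqrt2\,\epsilon\|d_\perp\|$. Hence
$$d^*P^{-1}d\le d^*A^{-1}d\le(1+2\epsilon^2\Lambda/q)(1+b)\,d^*P^{-1}d .$$
Fix $\epsilon\in(0,1/2)$, independently of $N$, so that the last constant is at most $\kappa$ and $\bar\lambda:=q+2\epsilon^2\Lambda<1$. Then $\lambda^{(0)}\le\bar\lambda$.

Since $P^{-1}A=I-bP^{-1}$, every vector in $\mathcal K_m$ has the form $\varphi(P^{-1})x^{(0)}$ with $\deg\varphi\le m$. So if $x^{(N)}\in\mathcal K_m$, then (33) gives
$$\tan\theta^{(N)}\ge\frac{\epsilon}{\cosh m\omega}\ge\epsilon\,e^{-\omega}e^{-\bar k\omega N}.\tag{34}$$

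On the other hand, (2) bounds the linear residual by $C_*\Lambda\sin\theta^{(i)}$. If $C_*\Lambda<1$ and $\theta^{(i)}\le\pi/4$, splitting $y^{(i)}$ along $x_1$ and its complement gives
$$\tan\theta^{(i+1)}\le q'\tan\theta^{(i)},\qquad q'=q\,\frac{1+C_*\Lambda}{1-C_*\Lambda}.$$
Choose $C_*$ so that $q'<e^{-\bar k\omega}$. Then $\tan\theta^{(N)}\le\sqrt2\,\epsilon\,(q')^N$, which contradicts (34) for large $N$. ∎

On these same problems, and for small $C_1$, Theorem 3.2 shows that Algorithm 3.1 uses $kN+O(1)$ solves. The upper and lower bounds can therefore be compared directly.

**Corollary 5.1.** *For all $0<q<1$ and $\kappa>1$, the right hand side of (4) is at most $10\sqrt{\kappa/(\kappa-1)}\;k_*$.*

*Proof.* We have
$$k_*\ge\frac{\sqrt{\kappa-1}\,\log(1/q)}{2\sqrt{1-q}},\qquad \log(1/q)\ge1-q .$$
Apart from the factor $\sqrt{\kappa/(\kappa-1)}$, the ratio is therefore at most
$$\min\Big\{\sqrt{1-q}+\frac{\log8}{\sqrt{1-q}},\ \frac{2\pi\sqrt{1+q}}q\Big\}.$$
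The first entry is below $10$ for $q\le0.95$, and the second is below $10$ for $q\ge0.95$. ∎

### 5.3 Example

**Example 5.1.** Table 1 evaluates the three results for $\kappa=10^4$. The entries are values of the formulae above, not measurements.

Table 1: Inner iterations per outer step for $\kappa=10^4$.

| $q$ | $0.5$ | $0.99$ | $0.999$ | $1-10^{-6}$ |
|---|---|---|---|---|
| Rank-one tuning in Theorem 5.1, $C_1=10^{-2}$ | 266 | 266 | 266 | 266 |
| Least $k$ satisfying (4) | 139 | 45 | 15 | 1 |
| Lower bound $k_*$ | 49.0 | 5.0 | 1.6 | 0.05 |

The first row grows without bound as $C_1\to0$. The second does not depend on $C_1$.

## 6 Conclusions and further thoughts

Tuning on the current iterate makes the inner iteration count bounded. For a simple smallest eigenvalue, and under the assumptions of Theorem 3.2(c), tuning on three more vectors makes the eventual count independent of the tolerance constant. With the best parameter and $\kappa\ge2$ that count is of order
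$$1+\sqrt\kappa\,\frac{\log(1/q)}{\sqrt{1-q}}.$$
For small tolerances, no preconditioned Krylov method improves on this order in the worst case.

Some questions remain. Our bound on the length of the initial phase deteriorates as $\lambda_3$ approaches $\lambda_2$. With fixed memory, condition (15) needs information about $\lambda_1$ and $\lambda_2$, so an adaptive choice of $\nu$ would be useful. The proof relies on definiteness of $A-\sigma I$ on $\mathcal W_0$ and does not cover interior eigenvalues. Finally, the tuning vectors $x^{(i)}$ and $g^{(i)}$ become nearly parallel as the iteration converges, and we have not analysed the effect of rounding errors.
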